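\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bff}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\hl}{\widehat{\lambda}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The matrix--vector complexity of the smallest eigenpair of a monotone matrix with bounded max-norm resolvent}
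\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many matrix--vector products a randomized algorithm needs, in exact arithmetic, to compute the smallest eigenpair of an irreducible monotone matrix $A$. We assume that $\|A\|_\infty\le1$, $\|A^{-1}\|_\infty\le\kappa$ and $\|(I+tA)^{-1}\|_\infty\le K$ for all $t>0$. Let $\kappa$ be large, let $1+2^{-\sqrt{\log\kappa}}\le K\le\kappa$, and let the order of $A$, the ratio of the extreme components of its positive eigenvector, and the reciprocal of the tolerance be at most $\kappa$. We prove that the answer is then $\big(K\,2^{\sqrt{\log\kappa}}\big)^{\Theta(1)}$. The upper bound is attained by an inexact Noda iteration whose iterates are positive and which needs neither a spectral gap nor the transpose. Its linear solver works for every real matrix satisfying the three norm bounds, whatever its signs, and takes almost linearly many operations when $K=n^{o(1)}$ and $\kappa=n^{O(1)}$. The lower bound holds for all adaptive randomized algorithms, even if $A$ is symmetric positive definite with a positive inverse and the eigenvalue is wanted only within a factor of two.
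\end{abstract}

\section{Introduction}

A real matrix $A\in\mathbb R^{n\times n}$ is monotone when it has a non-negative inverse. Nonsingular $M$-matrices have this property, and so do their products and some higher-order discretizations of elliptic equations. If $A$ is also irreducible, its eigenvalue of least modulus $\lmin(A)=\rho(A^{-1})^{-1}$ is simple and has a positive eigenvector. We write $\chi(A)$ for the ratio of the largest to the smallest component of this vector.

Noda's iteration \cite{Noda} computes such an eigenpair through positive vectors, and Elsner \cite{Elsner} showed that it converges quadratically. Jia, Lin and Liu \cite{JLL} allowed inexact inner solves for $M$-matrices. Liu \cite{Liu} treated monotone matrices, using a relaxed update of the shift, and measured efficiency by the total number of inner iterations. The theory in these papers concerns the outer iterations. It leaves open how many products with $A$ the whole computation must take.

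Two extreme cases are well understood. For diagonally dominant matrices and $M$-matrices whose entries can be read, there are algorithms running in almost or nearly linear time \cite{ST,CKP,CKK,AJSS}. For a graph Laplacian with polynomially bounded weights, the recovery method of \cite{JLM} needs only polylogarithmically many products, together with about $n^2$ further operations. For general matrices, on the other hand, Krylov methods are optimal. Derezi\'nski, Epperly and Meyer \cite{DEM}, sharpening \cite{BHSW}, show that the number of products needed to solve a linear system grows linearly with the spectral condition number, and with its square root in the positive definite case. Without the transpose, $\Omega(n)$ products may be needed; see also \cite{CEM}. A monotone matrix has no prescribed sign pattern, so the fast solvers do not apply to it in general.

In this paper we measure the departure from diagonal dominance by a bound
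\[
\|(I+tA)^{-1}\|_\infty\le K\qquad\text{for all }t>0,
\]
and we scale $A$ so that $\|A\|_\infty\le1$ and $\|A^{-1}\|_\infty\le\kappa$. Our Main Theorem (Theorem~\ref{thm:main}) says that
\begin{equation}\label{eq:answer}
\Big(K\,2^{\sqrt{\log\kappa}}\Big)^{\Theta(1)}
\end{equation}
products are necessary and sufficient for a randomized algorithm to find the smallest eigenpair, or to solve a linear system. It holds for large $\kappa$ and $1+2^{-\sqrt{\log\kappa}}\le K\le\kappa$, when $n$, $\chi(A)$ and the reciprocal of the tolerance are at most $\kappa$. The upper bound also holds for larger $n$ and $\chi(A)$, with an additional polylogarithmic factor, and for symmetric $A$ there is a normwise version that does not involve $\chi(A)$.

The upper bound rests on a linear solver that assumes nothing about the signs of $A$ or $A^{-1}$. It takes almost linearly many arithmetic operations whenever $K=n^{o(1)}$ and $\kappa=n^{O(1)}$. The lower bound shows that the factor $2^{\Theta(\sqrt{\log\kappa})}$, which enters the algorithm by balancing a recursion, belongs to the problem. In particular, the polylogarithmic count for Laplacians, where $K=1$, fails for symmetric monotone matrices with $K=1+o(1)$. We know of no earlier result of either kind for this class.

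Several ingredients come from earlier work. Our row sampler is a simple form of precision sampling \cite{AKO,JST}, with the bit tests of \cite{CM}. Correcting sampled products by exact ones is the principle of variance-reduced value iteration \cite{SWWY}. The closest algorithmic work we know is \cite{JKSW}, where samples are reused across accurately solved subproblems, with trade-offs that remain polynomial in the horizon of the Markov process. Balancing the depth of a recursion against the work per level is familiar from \cite{SZ,CKP}. The lower bound combines chain constructions \cite{NY}, the hidden Haar argument of \cite{DEM}, and a deformation of the one-dimensional hierarchical basis \cite{Ys}.

Section 2 fixes the notation and the cost model. Section 3 introduces the sampling strategy, and Section 4 uses it to prove the upper bounds. Section 5 constructs the hard matrices and proves the Main Theorem. Section 6 contains concluding remarks.

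\section{Preliminaries and Notation}

Inequalities, absolute values and quotients of vectors are componentwise. The vector of ones is $\one$, and $\be_i$ is the $i$th coordinate vector. An unmarked norm is the maximum norm, or the matrix norm it induces. We often use $\|M\|\le\sqrt n\,\|M\|_2$. We write $\log$ for the binary and $\ln$ for the natural logarithm, and we assume $n\ge2$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The \emph{spread} of a vector $\bx>\zero$ is $\max(\bx)/\min(\bx)$.

For $B\ge0$ and $\bx>\zero$ we have the Collatz--Wielandt bounds \cite[Section 8.1]{HJ}
\begin{equation}\label{eq:cw}
\min\Big(\frac{B\bx}{\bx}\Big)\le\rho(B)\le\max\Big(\frac{B\bx}{\bx}\Big).
\end{equation}

\begin{definition}
An $\varepsilon$-eigenpair of a monotone matrix $A$ consists of $\hl>0$ and $\bx>\zero$ with
\begin{equation}\label{eq:pair}
\hl\,\bx\le A\bx\le(1+\varepsilon)\hl\,\bx .
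\end{equation}
\end{definition}

This controls the residual relative to each component, however small. Multiplying \eqref{eq:pair} by $A^{-1}$ and using \eqref{eq:cw} gives $\hl\le\lmin(A)\le(1+\varepsilon)\hl$.

\subsection{Matrices with bounded resolvent}

\begin{definition}
For $K\ge1$ and $\kappa\ge2$, the class $\cS(K,\kappa)$ consists of the real square matrices $A$ with
\[
\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\|(I+tA)^{-1}\|\le K\quad\text{for all }t>0 .
\]
\end{definition}

The last condition is unchanged when $A$ is multiplied by a positive number. It bounds a backward Euler step of any length. It holds with $K=1$ exactly when $A$ is row diagonally dominant with non-negative diagonal. It also holds whenever $\|e^{-tA}\|\le K$ for all $t>0$, since $(I+tA)^{-1}=\int_0^\infty e^{-s}e^{-stA}\,ds$. Mesh-independent estimates of this type for elliptic finite element operators are proved in \cite{BTW}.

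\subsection{The cost model}

Algorithms use exact real arithmetic and independent uniform random numbers. They are given $n$, $K$ and $\kappa$, and they access $A$ through adaptively chosen products. A procedure has \emph{cost} $c$ if it uses at most $c$ products $\bv\mapsto A\bv$ and $O(cn)$ other operations. In the lower bound only products are counted. The hard matrices are symmetric, so access to $A^T$ would not help.

We repeatedly use iterative refinement. Given a matrix $M$ and linear maps $F_1,\dots,F_\ell$, put
\begin{equation}\label{eq:refine}
\bu_0=\zero,\qquad\bu_i=\bu_{i-1}+F_i(\bv-M\bu_{i-1}).
\end{equation}
Then $\bu_\ell=G\bv$ for a linear map $G$ with $I-MG=(I-MF_\ell)\cdots(I-MF_1)$.

\section{The sampling strategy and some basic properties}

A dense matrix need not be close in norm to any sparse one. However, a few products with it yield a random sparse matrix that is accurate on any one vector chosen in advance.

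\begin{lemma}\label{lem:sample}
Let $\|W\|\le1$ and $0<\delta,p\le1/2$. There is $s=(\delta^{-1}\log(n/p))^{O(1)}$ such that, with $s$ products with $W$ and $O(sn)$ operations, one can draw a matrix $S$ with at most $s$ nonzero entries per row satisfying
\[
\Pr\big(\|S\bv-W\bv\|>\delta\|\bv\|\big)\le p\qquad\text{for each fixed }\bv .
\]
\end{lemma}

\begin{proof}
Let $T\ge16$, $D=\sqrt T$ and $L=1+\ln(nT)$. Draw $u_1,\dots,u_n$ independently and uniformly from $(0,1]$. Consider a row $\bw^T$ of $W$, so that $\|\bw\|_1\le1$, and put $z_j=w_j/u_j$. Let $\Sigma_0=\sum_jz_j$. For $1\le b\le\lceil\log n\rceil$, let $\Sigma_b$ be the sum of those $z_j$ for which the $b$th binary digit of $j-1$ is one. These sums are obtained for all rows at once from $1+\lceil\log n\rceil$ products.

If $|\Sigma_0|<T$, set $\by=\zero$. Otherwise define $j$ by letting the $b$th digit of $j-1$ be one exactly when $|\Sigma_b|\ge T$, and set $\by=T\operatorname{sign}(\Sigma_0)\be_j$, or $\by=\zero$ if $j>n$. We compare $\by$ with
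\[
\by^*=T\sum_{j:\,|z_j|\ge T}\operatorname{sign}(w_j)\,\be_j .
\]
Since $\Pr(|z_j|\ge a)=|w_j|/a$ for $a\ge1$, we have $\E\by^*=\bw$.

Put $a_j=\min\{|z_j|,T\}$ and $\Gamma=\sum_{j\ne l}a_ja_l$, the sum being over ordered pairs. We have $\E a_j=|w_j|(1+\ln(T/|w_j|))$, which is increasing and concave in $|w_j|$. Hence $\sum_j\E a_j\le L$ and $\E\Gamma\le L^2$. Call the draw bad if $\Gamma\ge TD$ or if some $|z_j|$ lies in $[T-D,T+D]$. Then
\[
\Pr(\text{bad})\le\frac{L^2}{TD}+\frac{2D}{T^2-D^2}\le\frac{L^2+3}{T^{3/2}} .
\]

Suppose the draw is not bad. If all $|z_j|<T/2$, then $\sum_j|z_j|<T$, since otherwise $\Gamma\ge T^2/2$. In this case $\by=\by^*=\zero$. If some $|z_j|\ge T/2$, then $T\sum_{l\ne j}a_l\le\Gamma<TD$, so $\sum_{l\ne j}|z_l|<D$. Now either $|z_j|<T-D$ and both vectors vanish, or $|z_j|>T+D$ and the tests recover $j$ and its sign. Thus $\by=\by^*$ in all cases.

Let $\nu$ be the number of nonzero entries of $\by^*$. Then $\|\by-\by^*\|_1\le2T+T\binom\nu2$ and $\E\binom\nu2\le1/(2T^2)$. Consequently
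\[
\|\E\by-\bw\|_1\le2T\Pr(\text{bad})+\frac1{2T}\le\frac{2L^2+7}{\sqrt T}\le\frac\delta2
\]
for a suitable $T=(\delta^{-1}\log n)^{O(1)}$. Let each row of $S$ be the average of its vectors $\by^T$ over $\lceil8T^2\delta^{-2}\ln(2n/p)\rceil$ independent draws. Since $|\by^T\bv|\le T\|\bv\|$, Hoeffding's inequality and a union bound over the rows give the claim.
\end{proof}

Now let $A\in\cS(K,\kappa)$ and put
\[
R(\tau)=\tau(\tau I+A)^{-1},\qquad\text{so that }\|R(\tau)\|\le K\quad(\tau>0).
\]
Let $q=1+1/(2K)$, and call the numbers $q^i/(4\kappa)$, $i=0,1,\dots$, the \emph{grid points}. Let $h$ be the least power of $q$ with
\begin{equation}\label{eq:h}
h\ge\max\big\{8K^2,\;2^{\sqrt{\log\kappa}}\big\}.
\end{equation}
The \emph{level} $j(\tau)$ of a grid point is the least integer $j\ge0$ with $h^j\tau\ge h$. By \eqref{eq:h},
\begin{equation}\label{eq:level}
j(\tau)\le3+\sqrt{\log\kappa}.
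\end{equation}
A \emph{$p$-sample} of $R(\tau)$ is a random matrix $S$ such that, for each fixed $\bv$, the inequality $\|S\bv-R(\tau)\bv\|\le h^{-3}\|\bv\|$ fails with probability at most $p$. Algorithm~\ref{alg:Z} improves the accuracy from $h^{-3}$ to $h^{-k}$. Every node of its recursion tree with $\tau<h$ has its own independent sample.

\begin{algorithm}[ht]
\begin{enumerate}
\item Given a grid point $\tau$, an integer $k\ge1$ and a vector $\bv$.
\item {\bf if} $\tau\ge h$, {\bf return} $\sum_{i=0}^k(-A/\tau)^i\bv$.
\item Compute $\by=S\bv$, where $S$ is this node's $p$-sample of $R(\tau)$.
\item {\bf if} $k\le3$, {\bf return} $\by$.
\item Compute $\bw=(\bv+(h-1)\by)/h$ and $\br=Z(h\tau,k+2)\bw-\by$.
\item {\bf return} $\by+\br+(h-1)Z(\tau,k-1)\br$.
\end{enumerate}
\caption{The approximate resolvent $Z(\tau,k)\bv$}\label{alg:Z}
\end{algorithm}

\begin{lemma}\label{lem:Z}
The recursion tree of $Z(\tau,k)$ does not depend on $\bv$ and has fewer than $2^{k+3j(\tau)}$ nodes. Once the samples are fixed, $Z(\tau,k)$ is linear. For each fixed $\bv$,
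\begin{equation}\label{eq:Z}
\|Z(\tau,k)\bv-R(\tau)\bv\|\le h^{-k}\|\bv\|
\end{equation}
with probability at least $1-2^{k+3j(\tau)}p$.
\end{lemma}

\begin{proof}
Each of the two recursive calls lowers the positive integer $k+3j(\tau)$ by one, and all steps are linear. This proves the first two claims. Each sample is applied once, to a vector determined by $\bv$ and the samples used before it. Hence, with the stated probability, every sample is accurate on its input. We prove \eqref{eq:Z} on this event by induction over the tree.

Take $\|\bv\|=1$. In step 2 the error is at most $\sum_{i>k}h^{-i}\le h^{-k}$, and step 4 is immediate. Otherwise write $R=R(\tau)$, $R'=R(h\tau)$ and $C=I-(1-h^{-1})R'$. The resolvent identity $hR-R'=(h-1)RR'$ gives
\[
CR=R'/h,\qquad C^{-1}=I+(h-1)R .
\]
Therefore $\br^*:=R'\bw-\by=C(R\bv-\by)$, and so
\[
R\bv=\by+(I+(h-1)R)\br^*,\qquad\|\br^*\|\le2Kh^{-3}.
\]
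Since $\|\bw\|\le2K$, the induction hypothesis gives $\|\br-\br^*\|\le2Kh^{-k-2}$, and hence $\|\br\|\le4Kh^{-3}$. The error in step 6 equals
\[
(I+(h-1)R)(\br-\br^*)+(h-1)\big(Z(\tau,k-1)-R\big)\br .
\]
Its norm is at most $(2K^2+4K)h^{-k-1}$, which is at most $h^{-k}$ by \eqref{eq:h}.
\end{proof}

\section{Convergence Analysis}

\subsection{The linear systems}

Drawing a sample of $R(\tau)$ requires solving systems with $\tau I+A$. We obtain these solutions from the solver for the next larger grid point. That solver is used only while the samples are drawn, so the costs at different grid points add and do not multiply.

\begin{theorem}\label{thm:solve}
Let $A\in\cS(K,\kappa)$ and $0<p\le1/2$. A randomized algorithm constructs a linear map $F$ such that $\|I-AF\|\le1/2$ with probability at least $1-p$. The construction, and each application of $F$, has cost
\[
\Big(K\,2^{\sqrt{\log\kappa}}\log(n/p)\Big)^{O(1)} .
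\]
\end{theorem}

\begin{proof}
Let $\Lambda=K2^{\sqrt{\log\kappa}}\log(n/p)$, let $J$ be the largest level, let $g$ be the number of grid points below $h$, and let $\ell=\lceil\log(8n)\rceil$. By \eqref{eq:h} and \eqref{eq:level}, each of $h$, $16^J$, $\ell$ and $g=O(K\log(\kappa h))$ is $\Lambda^{O(1)}$. Put $p'=p/(ng\ell16^J)$.

For the grid points $\tau$, in decreasing order, we construct linear maps $F_\tau$ with
\begin{equation}\label{eq:good}
\|I-(\tau I+A)F_\tau\|\le1/8 .
\end{equation}
For $\tau\ge h$ take $F_\tau=I/\tau$. Let $\tau<h$, and condition on the maps already constructed, assuming that they satisfy \eqref{eq:good}.

\emph{Drawing samples.} Let $\sigma\ge\tau$ be a grid point. Then $F_{q\sigma}$ is available, and $\|F_{q\sigma}\|\le9K/(8q\sigma)$. Hence
\[
\|I-(\sigma I+A)F_{q\sigma}\|\le\tfrac18+(q-1)\sigma\|F_{q\sigma}\|\le\tfrac{11}{16}.
\]
Thus $O(\log h)$ steps of \eqref{eq:refine} give a linear map $G$ with $\|I-(\sigma I+A)G\|\le h^{-4}$. It satisfies $\|\sigma G-R(\sigma)\|\le Kh^{-4}$ and $\|\sigma G\|\le2K$. Apply Lemma~\ref{lem:sample} to $\sigma G/(2K)$ with $\delta=h^{-4}$ and failure probability $p'$, and multiply the result by $2K$. Since $3Kh^{-4}\le h^{-3}$, this is a $p'$-sample of $R(\sigma)$. It has $\Lambda^{O(1)}$ nonzero entries per row, and drawing it takes $\Lambda^{O(1)}$ applications of $F_{q\sigma}$ and $A$.

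\emph{Constructing $F_\tau$.} Let $j=j(\tau)\ge1$. Draw and store all samples for $\ell$ independent copies $Z_1,\dots,Z_\ell$ of $Z(\tau,j)$. Let $F_\tau$ be the map defined by \eqref{eq:refine} with $M=\tau I+A$ and $F_i=Z_i/\tau$. Since $1/\tau\le h^{j-1}$, inequality \eqref{eq:Z} implies
\[
\|\bv-MZ_i\bv/\tau\|\le(1+1/\tau)h^{-j}\|\bv\|\le\tfrac12\|\bv\| .
\]
Run \eqref{eq:refine} on a coordinate vector. The input of $Z_i$ is independent of its samples, so Lemma~\ref{lem:Z} applies at each step. A union bound over the $n$ coordinate vectors shows that, except with probability $n\ell16^Jp'=p/g$, every entry of $I-MF_\tau$ has modulus at most $2^{-\ell}\le1/(8n)$. This gives \eqref{eq:good}. Because \eqref{eq:good} is a bound on the matrix norm, $F_\tau$ may later be applied to vectors that depend on its samples.

\emph{Conclusion.} With probability at least $1-p$, \eqref{eq:good} holds down to $\tau_0=1/(4\kappa)$. Put $F=F_{\tau_0}$. Since $\|(\tau_0I+A)^{-1}\|\le4\kappa/3$, we have $\|\tau_0F\|\le3/8$, and so $\|I-AF\|\le1/2$.

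An application of $F_\tau$ visits at most $\ell16^J$ nodes. Each node multiplies by one stored sparse matrix or makes at most $4J$ products with $A$. No other $F_\sigma$ is called, so the cost is $\Lambda^{O(1)}$ uniformly in $\tau$. The construction draws at most $g\ell16^J$ samples and therefore also has cost $\Lambda^{O(1)}$.
\end{proof}

By \eqref{eq:refine}, a relative residual $\eta$ is then reached with $\lceil\log(1/\eta)\rceil$ applications of $F$.

\subsection{The outer iteration}

Let $B$ be a positive matrix whose Perron vector has spread at most $\chi$, and let $0<\varepsilon\le1$. Put
\[
l_0=\lceil10\ln(2\chi)\rceil,\qquad k_*=(l_0+1)\lceil8\ln(24\chi/\varepsilon)\rceil,\qquad\gamma=\frac1{100(k_*+1)} .
\]
Step 5 of Algorithm~\ref{alg:noda} is a form of the relaxed update of \cite{Liu}, with relaxation factor $1/2$. We apply it only when the two bounds in \eqref{eq:cw} are at comparable distances from the shift. This keeps the scaled inner matrix diagonally dominant by a margin of order $\varepsilon$.

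\begin{algorithm}[ht]
\begin{enumerate}
\item Set $\bx_0=\one$ and $\ol=2\max(B\one)$.
\item {\bf for} $k=0,1,2,\dots$
\item \quad Compute $\mu^+=\max(B\bx_k/\bx_k)$ and $\mu^-=\min(B\bx_k/\bx_k)$.
\item \quad {\bf if} $\mu^+\le(1+\varepsilon)\mu^-$, {\bf return} $\mu^+$ and $\bx_k$.
\item \quad {\bf if} $\ol-\mu^-\le4(\ol-\mu^+)$, replace $\ol$ by $(\ol+\mu^+)/2$.
\item \quad Find $\by_{k+1}$ with $(\ol I-B)\by_{k+1}=\bx_k+\bff_k$ and $|\bff_k|\le\gamma\bx_k$.
\item \quad Set $\bx_{k+1}=\by_{k+1}/\|\by_{k+1}\|$.
\end{enumerate}
\caption{Inexact Noda iteration with delayed shifts}\label{alg:noda}
\end{algorithm}

\begin{lemma}\label{lem:noda}
Algorithm~\ref{alg:noda} stops after at most $k_*$ inner solves. Every $\bx_k$ is positive and has spread at most $2\chi^2$. At step 6, with $X=\diag(\bx_k)$,
\begin{equation}\label{eq:inner}
M_k:=X^{-1}(\ol I-B)X/(2\ol)\in\cS(1,28/\varepsilon).
\end{equation}
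\end{lemma}

\begin{proof}
We consider at most the first $k_*+1$ solves and put $\omega=(1-\gamma)^{-k_*-1}\le1.02$. Let $\rho$ and $\bx_*$ be the Perron root and vector. As long as $e:=\ol-\rho>0$, the matrix $P=e(\ol I-B)^{-1}$ is positive and fixes $\bx_*$. Hence $\bx_k>\zero$, and $\bx_k/\bx_*$ has spread at most $\omega^2\chi\le2\chi$. This gives the bound $2\chi^2$.

The test in step 5 succeeds for $k=0$. Call the solves between two successive updates of $\ol$ a stage. Suppose that $\ol>\mu^+$ before an update, and let $d$ be the value of $\ol-\mu^+$ after it. The tests in steps 4 and 5 give
\begin{equation}\label{eq:margin}
d\ge(\mu^+-\mu^-)/6>\varepsilon\mu^+/12,\qquad\text{so that}\qquad\ol/d\le13/\varepsilon .
\end{equation}

Let $\bz_0$ be the iterate at the start of the stage, and put $\bz_l=P^l\bz_0$. If $\bx$ is the iterate $l\ge1$ solves later, suitably scaled, then $\bx$ and $(\ol I-B)\bx$ agree componentwise with $\bz_l$ and $e\bz_{l-1}$ within a factor $\omega$. Therefore
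\begin{equation}\label{eq:ratio}
\omega^{-2}\,\frac{e\bz_{l-1}}{\bz_l}\le\frac{(\ol I-B)\bx}{\bx}\le\omega^{2}\,\frac{e\bz_{l-1}}{\bz_l}.
\end{equation}
Moreover $e\bz_{l-1}=P^l(\ol I-B)\bz_0\ge d\bz_l$. Thus $\ol-\mu^+\ge d/\omega^2$ throughout the stage and at its end. By induction, $\ol>\mu^+\ge\rho$ always holds. The non-negative matrix $X^{-1}BX$ has row sums at most $\mu^+$. So $M_k$ is diagonally dominant with positive diagonal, $\|M_k\|\le1$, and $\|M_k^{-1}\|\le2\ol/(\ol-\mu^+)\le28/\varepsilon$. This proves \eqref{eq:inner}.

Next we bound the length of a stage. For $l\ge1$,
\[
\bz_l=\int_0^\infty\frac{t^{l-1}\exp(-t)}{(l-1)!}\,\bu(t)\,dt,\qquad\bu(t)=\exp\big(t(B-\rho I)/e\big)\bz_0 .
\]
The matrix exponential is non-negative and fixes $\bx_*$, so each component $u_i(t)$ varies by a factor of at most $2\chi$. The probability density proportional to $t^{l-1}\exp(-t)u_i(t)$ is therefore at most $2\chi$ times the gamma density above. Its mean is $a=l(\bz_{l+1})_i/(\bz_l)_i$. Jensen's inequality gives $\exp(a/2)\le2\chi\,2^l$ and $\exp(-a)\le2\chi\,2^{-l}$. For $l=l_0$ this means $0.59\,\bz_l\le\bz_{l+1}\le1.59\,\bz_l$. Since $\omega^4\cdot1.59/0.59<4$, \eqref{eq:ratio} shows that a stage has at most $l_0+1$ solves.

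Finally, just before an update we have $\ol-\rho\le\ol-\mu^-\le4(\ol-\mu^+)$. Hence the update multiplies $\ol-\rho$ by at most $7/8$. This difference is at most $2\chi\rho$ initially, and it stays above $\varepsilon\rho/12$ by \eqref{eq:margin}. So there are at most $8\ln(24\chi/\varepsilon)$ stages, and a solve numbered $k_*+1$ cannot occur.
\end{proof}

\begin{theorem}\label{thm:eig}
Let $A\in\cS(K,\kappa)$ be monotone and let $0<\varepsilon\le1$. Each of the following can be done with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If $A$ is irreducible and a bound $\chi\ge\chi(A)$ is given, compute an $\varepsilon$-eigenpair at cost
\[
\Big(K\,2^{\sqrt{\log(\kappa/\varepsilon)}}\log(n\chi)\Big)^{O(1)} .
\]
\item[(ii)] If $A$ is symmetric, compute $\hl$ and $\bx>\zero$ with $\hl\le\lmin(A)\le(1+\varepsilon)\hl$ and $\|A\bx-\hl\bx\|\le\varepsilon\|\bx\|$, at the same cost with $\log n$ in place of $\log(n\chi)$.
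\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/10$ and $\rho=\rho(A^{-1})$, so that $1\le\rho\le\kappa$. For a number $\theta>0$ chosen below, Theorem~\ref{thm:solve} with $p=1/6$ and \eqref{eq:refine} give a linear map $G$ with $\|I-AG\|\le\theta/\kappa$. Then $\|G-A^{-1}\|\le\theta$, and $B=G+2\theta\one\one^T$ satisfies
\begin{equation}\label{eq:B}
\theta\one\one^T\le B-A^{-1}\le3\theta\one\one^T .
\end{equation}
We run Algorithm~\ref{alg:noda} on the positive matrix $B$, with tolerance $\eta$ and a spread bound $\chi'$ given below. In step 6 we apply Theorem~\ref{thm:solve} to $M_k$, with $p=1/(6k_*)$, to find $\bu$ with $\|\one-M_k\bu\|\le\gamma$. We then take $\by_{k+1}=X\bu/(2\ol)$. With probability at least $2/3$ all constructions succeed, and the output $\mu,\bx$ satisfies
\begin{equation}\label{eq:out}
(1-\eta)\mu\bx\le B\bx\le\mu\bx,\qquad1\le\rho\le\rho(B)\le\mu\le(1+\eta)\rho(B).
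\end{equation}

(i) Let $\bx_*$ and $\bx'$ be the Perron vectors of $A^{-1}$ and $B$. By \eqref{eq:cw} and \eqref{eq:B}, $\rho(B)-\rho\le3\theta n\chi$. Let $\bx'/\bx_*$ be least at the index $i$ and greatest at $j$. Then $\rho(B)x_i'\ge\rho x_i'+\theta x_j'$, so $x_j'\le3n\chi x_i'$. Hence $\bx'/\bx_*$ has spread at most $3n\chi^2$, and we may take $\chi'=3n\chi^3$ for every $\theta$.

Choose $\theta=\eta/(4n\chi'^2)$ and put $\widehat\bx=G\bx$. Since $\bx$ has spread at most $2\chi'^2$, we have $\zero\le B\bx-\widehat\bx\le\eta\bx$ and $|A\widehat\bx-\bx|\le\eta\bx$. With \eqref{eq:out} this gives $(1-2\eta)\mu\bx\le\widehat\bx\le\mu\bx$, and
\[
\frac{1-\eta}{\mu}\,\widehat\bx\le A\widehat\bx\le\frac{1+\eta}{(1-2\eta)\mu}\,\widehat\bx .
\]
The quotient of the two constants is at most $1+10\eta$, so we have an $\varepsilon$-eigenpair.

(ii) Choose $\theta=\eta/(3n)$. By symmetry $\rho=\|A^{-1}\|_2$, so $\rho(B)\le\|B\|_2\le\rho+3n\theta\le(1+\eta)\rho$. The Perron vector of $B$ has spread at most $\rho(B)/\theta$, so we may take $\chi'=2\kappa/\theta$. Put $\hl=1/\mu$. The eigenvalue bounds follow from \eqref{eq:out}. Also $\|A^{-1}\bx-\mu\bx\|\le2\eta\mu\|\bx\|$, and multiplying by $\hl A$ gives the residual bound.

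In both cases we stop after $k_*=O(\log^2(\chi'/\eta))$ solves. Each takes $\big(2^{\sqrt{\log(28/\eta)}}\log(nk_*)\big)^{O(1)}$ products with $B$, and $O(n)$ times as many operations. A product with $B$ has cost $\big(K2^{\sqrt{\log\kappa}}\log n\big)^{O(1)}\log(\kappa/\theta)$. Multiplying these bounds completes the proof.
\end{proof}

For example, let $K=n^{o(1)}$ and $\kappa/\varepsilon=n^{O(1)}$, and in case (i) let $\log\chi\le n^{o(1)}$. Then the number of arithmetic operations is $n^{o(1)}$ times the number of nonzero entries of $A$.

The resolvent bound for $A$ was used only to construct $G$. Hence part (ii) also holds for the indefinite matrix $\left[\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right]$, used in \cite{Liu} for the smallest singular value of $M$, provided that $M$ is monotone and $M,M^T\in\cS(K,\kappa)$.

\section{The lower bound}

We show first that a product of $m-1$ unknown orthogonal matrices takes about $m$ rounds of queries to evaluate. We then place this product in the inverse of a block tridiagonal matrix whose scaled resolvents are all nearly diagonal. This is possible with a condition number of only $m^{O(\log m)}$, which gives $m=2^{\Omega(\sqrt{\log\kappa})}$.

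Throughout this section, $J\ge3$, $m=2^J$ and $N=100m^2$. For orthogonal matrices $X_1,\dots,X_{m-1}$ of order $N$ we write
\[
f=\be_1^TX_1X_2\cdots X_{m-1}\be_1\in[-1,1].
\]

\subsection{A chain of orthogonal matrices}

In one \emph{round}, an algorithm chooses vectors $\bu_i,\bv_i$ for all $i$ and receives all the vectors $X_i\bu_i$ and $X_i^T\bv_i$.

\begin{lemma}\label{lem:chain}
Let the $X_i$ be independent and Haar distributed. An algorithm using at most $m/2-1$ rounds estimates $f$ with error at most $1/(100\sqrt N)$ with probability less than $1/10$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and assume that it uses exactly $q=m/2-1$ rounds. Let $\cF_t$ be the transcript of the first $t$ rounds. Let $P_{i,t}$ be the orthogonal projector onto the span of the vectors $\bu_i$ and $X_i^T\bv_i$ from these rounds. Its rank is at most $m$, and $C_{i,t}=X_iP_{i,t}$ is determined by $\cF_t$.

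Given $\cF_t$, the $X_i$ are independent, and $X_i$ restricts to a uniformly distributed isometry from $\operatorname{range}(P_{i,t})^\perp$ onto $\operatorname{range}(C_{i,t})^\perp$; compare \cite[Theorem 3.1]{DEM}. To see this, reveal the answers one at a time. In orthonormal bases determined by the past, each new answer reveals at most one column or one row of one of the remaining Haar matrices. Conditionally on it, the rest of that matrix is again a uniform isometry between the orthogonal complements, and the other matrices are unaffected.

Put $\bb_{m-1}=\be_1$ and $\bb_{i-1}=X_i\bb_i$. Given $\cF_t$ and $\bb_i$, the vector $X_i(I-P_{i,t})\bb_i$ is uniform on a sphere of radius at most one in $\operatorname{range}(C_{i,t})^\perp$. Therefore
\begin{align}
\E(\bb_{i-1}\mid\cF_t)&=C_{i,t}\,\E(\bb_i\mid\cF_t),\label{eq:mean}\\
\Cov(\bb_{i-1}\mid\cF_t)&\preceq C_{i,t}\Cov(\bb_i\mid\cF_t)\,C_{i,t}^T+\frac{I-C_{i,t}C_{i,t}^T}{N-m},\notag
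\end{align}
where $\preceq$ is the semidefinite order. Downward induction on $i$ gives $\Cov(\bb_i\mid\cF_t)\preceq I/(N-m)$.

Let $\pi_{i,t}=\E\|P_{i,t}\bb_i\|_2^2$. Given $\cF_{t-1}$, the projector $P_{i,t}$ is a function of $X_i$, so it is independent of $\bb_i$. For $i\le m-2$ and $t\ge1$, the covariance bound, \eqref{eq:mean} and Jensen's inequality give
\[
\pi_{i,t}\le\E\big\|\E(\bb_i\mid\cF_{t-1})\big\|_2^2+\frac m{N-m}\le\pi_{i+1,t-1}+\frac m{N-m}.
\]
Let $c=m/2$. Since $\pi_{m-1,0}=0$, we get $\pi_{c,q}\le qm/(N-m)\le1/198$. Thus $\bb^\perp=(I-P_{c,q})\bb_c$ satisfies $\|\bb^\perp\|_2^2\ge1/2$, except with probability $1/99$. Transposing and reversing the chain gives the same statement for the component $\ba^\perp$ of $\ba=(X_1\cdots X_{c-1})^T\be_1$ orthogonal to $\operatorname{range}(C_{c,q})$.

Now condition on $\cF_q$ and on all $X_i$ with $i\ne c$. The estimate is then fixed, while $f=\ba^TX_c\bb_c$ is distributed as
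\[
\ba^TC_{c,q}\bb_c+\|\ba^\perp\|_2\|\bb^\perp\|_2\,\xi .
\]
Here $\xi$ is a coordinate of a uniform unit vector in a dimension between $N-m$ and $N$, so its density is at most $\sqrt N$. Outside the two exceptional events, $f$ has conditional density at most $2\sqrt N$. The probability of success is therefore at most $2/99+4/100<1/10$.
\end{proof}

\subsection{A family of monotone matrices}

Let $0<\delta\le1/2$, and let $v(i)$ be the exponent of the largest power of $2$ dividing $i$. Define $U\in\mathbb R^{m\times m}$ by
\[
(U\bx)_i=x_i-\delta\big(x_{i-2^{v(i)}}+x_{i+2^{v(i)}}\big)\quad(i<m),\qquad(U\bx)_m=x_m,
\]
where $x_0=0$. Put
\[
D=\diag\big(\delta^{v(1)},\dots,\delta^{v(m)}\big),\qquad T=U^TDU,\qquad\beta=m^3\delta^{-J}.
\]
For $\delta=1/2$, the map $U$ takes nodal values to hierarchical basis coefficients. For small $\delta$ it is close to the identity, yet the two ends of the chain remain coupled in $T^{-1}$.

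\begin{lemma}\label{lem:T}
The matrix $T$ is tridiagonal, and its entries next to the diagonal equal $-\delta$. Moreover $(T^{-1})_{1m}=1$ and $\|T^{-1}\|_2\le\beta$.
\end{lemma}

\begin{proof}
Consider $\bx^TT\bx=\sum_i\delta^{v(i)}(U\bx)_i^2$. Every cross term joins the endpoints of a dyadic interval $[r2^u,(r+1)2^u]\subset[1,m]$ with $u<J$. Exactly one endpoint has $v=u$, and its square contributes $-\delta^{u+1}$ to the corresponding entry of $T$. If $u\ge1$, the square belonging to the midpoint contributes $\delta^{u-1}\delta^2$. No other square contributes, so only the entries with $u=0$ survive.

Write $U=I-\delta S$. Each row of the $0$--$1$ matrix $S$ has at most two nonzero entries, and they lie in columns with larger $v$. Hence $S^{J+1}=0$ and $\|U^{-1}\|\le J+1$. It follows that $\|T^{-1}\|_2\le m(J+1)^2\delta^{-J}\le\beta$.

Since $U^T\be_m=\be_m$, we have $T^{-1}\be_m=\delta^{-J}\by$, where $U\by=\be_m$. These equations give $y_m=1$ and $y_{2^u}=\delta y_{2^{u+1}}$ for $u<J$. Thus $y_1=\delta^J$.
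\end{proof}

Let $Y=\diag(I,\,X_1,\,X_1X_2,\,\dots,\,X_1\cdots X_{m-1})$ and
\[
H=Y^T(T\otimes I_N)Y .
\]
By Lemma~\ref{lem:T}, $H$ is block tridiagonal, with diagonal blocks $T_{ii}I$ and superdiagonal blocks $-\delta X_i$. So a product with $H$ takes one round. Let $\bg=(\be_1+\be_m)\otimes\be_1$. The same lemma gives
\begin{equation}\label{eq:g}
\bg^TH^{-1}\bg=(T^{-1})_{11}+(T^{-1})_{mm}+2f .
\end{equation}

We now add one row and column to make the inverse positive. Put $n=mN+1$, $\zeta=\delta/n$, $\theta=\zeta/(10\beta)$ and $r=\lceil12\ln(300\sqrt N)\rceil$. For a real parameter $\alpha$, define
\begin{gather*}
\bz=\zeta\one+\theta H^{-1}\bg,\qquad s=2\theta^2(\alpha-f),\\
\widehat A=\begin{bmatrix}H&-H\bz\\-\bz^TH&s+\bz^TH\bz\end{bmatrix},\qquad
A_\alpha=\frac{\widehat A}{4m^2\sqrt n}.
\end{gather*}
Although $\bz$ and $s$ depend on quantities that are hard to compute, the border does not. Indeed $H\bz=\zeta H\one+\theta\bg$, and by \eqref{eq:g},
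\begin{equation}\label{eq:corner}
s+\bz^TH\bz=\zeta^2\one^TH\one+4\zeta\theta+\theta^2\big((T^{-1})_{11}+(T^{-1})_{mm}+2\alpha\big).
\end{equation}
Thus, after one round to find $H\one$, a product with any $A_\alpha$ takes one round.

\begin{lemma}\label{lem:A}
Suppose that $2^{-r}\le\alpha-f\le3$. Then the following statements hold.
\begin{enumerate}
\item[(i)] $A_\alpha$ is symmetric positive definite, $A_\alpha^{-1}>0$ and $\|A_\alpha\|\le1$.
\item[(ii)] $2s/3\le\lmin(\widehat A)\le s\le1$ and $(\widehat A^{-1})_{nn}=1/s$.
\item[(iii)] Each of $n$, $\chi(A_\alpha)$ and $\|A_\alpha^{-1}\|$ is at most $m^{C_0}\delta^{-2J-2}$, for an absolute constant $C_0$.
\item[(iv)] For all $t>0$ we have $\|(I+tA_\alpha)^{-1}\|\le\sqrt n$. If $\delta\le1/(20m)$, then also
\[
\|(I+tA_\alpha)^{-1}\|\le1+20\,\delta m\sqrt n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|H^{-1}\|_2\le\beta$, the components of $\bz$ lie in $[\zeta/2,3\zeta/2]$. In particular $\|\bz\|_2\le3\delta/(2\sqrt n)$. Also $0<s\le6\theta^2$, which gives $\beta\le\zeta^2/(8s)$ and $s\le1$. Let $\widehat U=Y^T(U\otimes I)Y$. Then
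\begin{equation}\label{eq:factor}
\widehat A=V^T\Delta V,\qquad V=\begin{bmatrix}\widehat U&-\widehat U\bz\\0&1\end{bmatrix},\qquad\Delta=\diag(D\otimes I,\,s).
\end{equation}
From $\|U-I\|_2\le\delta m$ and $\|U\|_2\le2\sqrt m$ we obtain $\|V-I\|_2\le\nu:=2\delta m$. Hence $\widehat A$ is positive definite, $\|\widehat A\|_2\le4m^2$ and $\|A_\alpha\|\le1$. Its inverse is
\[
\widehat A^{-1}=\begin{bmatrix}H^{-1}&0\\0&0\end{bmatrix}+\frac1s\begin{bmatrix}\bz\\1\end{bmatrix}\begin{bmatrix}\bz\\1\end{bmatrix}^T .
\]
Every entry is at least $\zeta^2/(4s)-\beta\ge\zeta^2/(8s)$, and
\[
\frac1s\le\|\widehat A^{-1}\|_2\le\beta+\frac{1+\|\bz\|_2^2}{s}\le\frac3{2s}.
\]
This proves (i) and (ii).

The spread of the Perron vector of a positive matrix is at most the ratio of its extreme entries. So $\chi(A_\alpha)\le12/\zeta^2$. Furthermore $\|A_\alpha^{-1}\|\le6m^2n/s$, and $1/s\le50\cdot2^rn^2m^6\delta^{-2J-2}$. Since $n$ and $2^r$ are $m^{O(1)}$, (iii) follows.

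The first bound in (iv) follows from $\|(I+t\widehat A)^{-1}\|_2\le1$. For the second, we have $\nu\le1/10$, and therefore $(1-\nu)^{-2}-1\le3\nu$. By \eqref{eq:factor},
\[
(I+t\widehat A)^{-1}=V^{-1}WV^{-T},\qquad W=(I+t\Delta+E)^{-1},\qquad E=V^{-T}V^{-1}-I .
\]
Here $\|E\|_2\le3\nu$. Hence $\|W-(I+t\Delta)^{-1}\|_2\le5\nu$ and $\|V^{-1}WV^{-T}-W\|_2\le3\nu\|W\|_2\le5\nu$. The diagonal matrix $(I+t\Delta)^{-1}$ has norm at most one, so $\|(I+t\widehat A)^{-1}\|\le1+10\nu\sqrt n$ for every $t>0$.
\end{proof}

\subsection{Matching bounds}

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $1+2^{-\sqrt{\log\kappa}}\le K\le\kappa$. Consider the irreducible monotone matrices $A\in\cS(K,\kappa)$ with $n\le\kappa$ and $\chi(A)\le\kappa$, and any one of the following tasks:
\begin{enumerate}
\item[(a)] estimate $\lmin(A)$ within a factor of two;
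\item[(b)] compute an $\varepsilon$-eigenpair, for a given $\varepsilon\in[1/\kappa,1]$;
\item[(c)] given $\bb$, compute $\bx$ with $\|\bb-A\bx\|\le\|\bb\|/2$.
\end{enumerate}
Let $Q$ be the least number of products with which a randomized algorithm performs the task, with probability at least $2/3$, on every such input. Then
\[
\Big(K\,2^{\sqrt{\log\kappa}}\Big)^{c}\le Q\le\Big(K\,2^{\sqrt{\log\kappa}}\Big)^{C}.
\]
The lower bound remains true if $A$ is required to be symmetric positive definite with $A^{-1}>0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:solve} and~\ref{thm:eig}(i). A solution of (b) solves (a), so it suffices to prove the lower bound for (a) and (c).

\emph{Choice of parameters.} If $K\ge2^{\sqrt{\log\kappa}}$, take $\delta=1/2$ and $J=\lfloor(\log K)/(C_0+3)\rfloor$. Then $m^{C_0}\delta^{-2J-2}\le m^{C_0+3}\le K\le\kappa$, and in particular $\sqrt n\le K$. If $K<2^{\sqrt{\log\kappa}}$, take
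\[
J=\big\lfloor c_1\sqrt{\log\kappa}\big\rfloor,\qquad\delta=\frac{2^{-\sqrt{\log\kappa}}}{20m\sqrt n}.
\]
Then $1+20\delta m\sqrt n\le K$. Also $\log(m^{C_0}\delta^{-2J-2})=O(J^2+J\sqrt{\log\kappa})$, which is at most $\log\kappa$ if the absolute constant $c_1$ is small enough.

In both cases, for large $\kappa$, we have $3\le J\le\log\kappa$ and
\begin{equation}\label{eq:m}
m\ge\tfrac12\Big(K\,2^{\sqrt{\log\kappa}}\Big)^{c_2}
\end{equation}
with an absolute constant $c_2>0$. By Lemma~\ref{lem:A}, $A_\alpha$ is an admissible positive definite input with a positive inverse whenever $2^{-r}\le\alpha-f\le3$.

\emph{Estimating $\alpha-f$.} Suppose that an algorithm performs (a) or (c) with $Q$ products, and that $\alpha$ is in this range. We claim that $O((Q+1)\log\kappa)$ products with $A_\alpha$ give, except with probability $1/\kappa$, a number $d$ with
\begin{equation}\label{eq:d}
(\alpha-f)/3\le d\le2(\alpha-f).
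\end{equation}
For (a), take the median of $O(\log\kappa)$ independent runs, use Lemma~\ref{lem:A}(ii), and remove the known scale factors.

For (c), apply iterative refinement to $A_\alpha\bx=\be_n$, and keep a correction only if one further product shows that it halves the residual. Each attempt succeeds with probability at least $2/3$. After $O(\log\kappa)$ attempts the residual is at most $1/(2\kappa)$, except with probability $1/\kappa$. Then $x_n$ is within $1/2$ of $(A_\alpha^{-1})_{nn}=4m^2\sqrt n/s\ge1$, which also gives \eqref{eq:d}.

\emph{Estimating $f$.} Start with $\alpha=2$, and repeat $r$ times the step $\alpha\leftarrow\alpha-d/4$. Every run of the given algorithm is cut off after $Q$ products. Initially $1\le\alpha-f\le3$. By \eqref{eq:d}, each step multiplies $\alpha-f$ by a number in $[1/2,11/12]$. Hence, except with probability $r/\kappa<1/2$, all inputs are admissible and finally
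\[
0<\alpha-f\le3(11/12)^r\le\frac1{100\sqrt N}.
\]
This holds for every choice of the $X_i$. By \eqref{eq:corner} and $r=O(\log\kappa)$, the whole procedure takes $O((Q+1)\log^2\kappa)$ rounds. Lemma~\ref{lem:chain} requires this number to be at least $m/2$. Together with \eqref{eq:m}, this proves the lower bound with $c=c_2/2$ for large $\kappa$.
\end{proof}

\section{Conclusions}

For monotone matrices with bounded max-norm resolvent, and in the parameter range of Theorem~\ref{thm:main}, the number of products needed for the smallest eigenpair is given by \eqref{eq:answer}. For every fixed $K>1$ it grows more slowly than any power of $\kappa$ and faster than any power of $\log\kappa$. Up to the constant in the exponent, a positive eigenvector with a small residual in every component costs no more than a rough estimate of the eigenvalue.

The constants $c$ and $C$ obtained here are far apart. The analysis assumes exact arithmetic, and we have made no numerical experiments, so we make no claim about practical speed. The lower bound concerns access through products. It leaves open whether an algorithm that reads the entries of a sparse matrix in $\cS(K,\kappa)$ can achieve a polylogarithmic overhead for fixed $K$.

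\begin{thebibliography}{99}\small

\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford. Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. SODA 2019; arXiv:1810.02348.

\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

\bibitem{BTW} N. Yu. Bakaev, V. Thom\'ee and L. B. Wahlbin. Maximum-norm estimates for resolvents of elliptic finite element operators. \emph{Math. Comp.} 72 (2003), 1597--1610.

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT 2020.

\bibitem{CEM} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{CKK} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018; arXiv:1811.10722.

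\bibitem{CKP} M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017; arXiv:1611.00755.

\bibitem{CM} G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. \emph{ACM Trans. Database Syst.} 30 (2005), 249--278.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Elsner} L. Elsner. Inverse iteration for calculating the spectral radius of a non-negative irreducible matrix. \emph{Linear Algebra Appl.} 15 (1976), 235--242.

\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 1985.

\bibitem{JLM} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

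\bibitem{JLL} Z. Jia, W.-W. Lin and C.-S. Liu. A positivity preserving inexact Noda iteration for computing the smallest eigenpair of a large irreducible $M$-matrix. \emph{Numer. Math.} 130 (2015), 645--679.

\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

\bibitem{JST} H. Jowhari, M. Sa\u{g}lam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.

\bibitem{Liu} C.-S. Liu. An inexact Noda iteration for computing the smallest eigenpair of a large irreducible monotone matrix. arXiv:1504.02197, 2015.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Noda} T. Noda. Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix. \emph{Numer. Math.} 17 (1971), 382--386.

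\bibitem{SZ} M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. System Sci.} 58 (1999), 376--403.

\bibitem{SWWY} A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA 2018.

\bibitem{ST} D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC 2004.

\bibitem{Ys} H. Yserentant. On the multi-level splitting of finite element spaces. \emph{Numer. Math.} 49 (1986), 379--412.

\end{thebibliography}

\end{document}
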